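# A Short Proof of the Global Optimality of Policy Gradient Methods in General Utility Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barakat, Chakraborty, Yu, Tokekar and Bedi (2025) proved two global optimality theorems for policy gradient methods with a concave utility of the occupancy measure. One is a gradient domination inequality for tabular policies, and the other is a last-iterate bound for parametrized policies with estimated occupancies. We prove both by writing a difference of two occupancy measures as a single directional derivative. In the tabular setting this takes only the product rule and the invertibility of $I-\gamma P_\pi$. It gives the same distribution mismatch coefficient without value functions, the performance difference lemma or the policy gradient theorem, and it also covers softmax policies. Beyond the tabular setting, it reduces the convergence argument to adding two inequalities, under a weaker hypothesis. All proofs are self-contained.

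## 1 Introduction

In reinforcement learning with general utilities (RLGU), an agent maximizes a function of its state-action occupancy measure (Hazan et al., 2019; Zhang et al., 2020). Linear functions give the expected return, while concave ones model exploration and imitation. Even a concave utility is usually not concave in the policy, so the success of policy gradient (PG) methods needs an explanation.

Barakat et al. (2025), which we call *the original paper*, give two explanations that rest on different tools.

- Their Theorem 1 establishes gradient domination for tabular policies. It reduces the claim to a lemma of Agarwal et al. (2021), which requires the performance difference lemma, the policy gradient theorem and a change of measure for advantage functions.
- Their Theorem 3 bounds the optimality gap of the last iterate of stochastic PG. It compares each iterate with an auxiliary parameter obtained by inverting the occupancy map.

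**Main contributions.** We replace both arguments with one. Concavity bounds the optimality gap by $\langle\nabla F(\lambda),\lambda^\star-\lambda\rangle$. If the chord $\lambda^\star-\lambda$ is the derivative of the occupancy map in a direction $v$, this bound is the derivative of the objective in the direction $v$. It remains to exhibit $v$.

- For tabular policies, the direction is explicit and is verified by the product rule (Section 3). This proves their Theorem 1, as well as the softmax extension that they leave for future work.
- For general policies, we prove their Theorem 3 assuming only that a bounded direction exists at the iterates (Section 4).

Two points in the original statements need care: the initial distribution in the tabular gradient (Remark 1) and the truncation of trajectories (Section 4.2).

**Related Works.** Gradient domination for expected returns was developed by Agarwal et al. (2021), Bhandari and Russo (2024) and Mei et al. (2020), building on Kakade and Langford (2002). Ying et al. (2022) and Barakat et al. (2026) follow this route for nonlinear utilities. A second route uses hidden convexity (Zhang et al., 2020, 2021; Fatkhullin et al., 2023; Wolf et al., 2026). Derivatives of occupancy measures are studied by Kumar et al. (2022) and Huang and Jiang (2024). Section 4.3 compares the proofs.

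**Notation.** We write $\Delta(\mathcal X)$ for the distributions on a finite set $\mathcal X$, and $\|\cdot\|$ for the Euclidean and spectral norms. Products and ratios of functions are pointwise. In particular, for $u\in\mathbb R^{\mathcal S}$ and a policy $\pi$, the vector $u\pi$ has entries $u(s)\pi(a|s)$.

## 2 Problem Formulation

**MDP with General Utility.** Fix finite state and action spaces $\mathcal S,\mathcal A$, a transition kernel $\mathcal P$, an initial distribution $\rho$ and a discount factor $\gamma\in(0,1)$. Let $\Pi=\Delta(\mathcal A)^{\mathcal S}$, and let $P_\pi$ be the state transition matrix of $\pi\in\Pi$. The occupancy measures started from $\mu\in\Delta(\mathcal S)$ are

$$
d_\mu^\pi=(1-\gamma)\sum_{h\ge0}(\gamma P_\pi^\top)^h\mu=(1-\gamma)(I-\gamma P_\pi^\top)^{-1}\mu,\qquad \lambda_\mu^\pi=d_\mu^\pi\,\pi .
$$

They are smooth in $\pi$, and $d_\mu^\pi\ge(1-\gamma)\mu$. The classical flow operator (Puterman, 1994) is the linear map

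$$
(Mx)(s)=\sum_a x(s,a)-\gamma\sum_{s',a'}\mathcal P(s|s',a')\,x(s',a').
$$

Every policy satisfies $M(u\pi)=(I-\gamma P_\pi^\top)u$. Hence

$$
M\lambda_\mu^\pi=(1-\gamma)\mu,\qquad\text{and}\qquad M(u\pi)=0\ \Longrightarrow\ u=0. \tag{1}
$$

**Policy optimization.** The utility $F$ is differentiable on $\Delta(\mathcal S\times\mathcal A)$. Let $\pi^\star$ maximize $F(\lambda_\rho^\pi)$, and put $\lambda^\star=\lambda_\rho^{\pi^\star}$ and $F^\star=F(\lambda^\star)$. For a parametrized policy $\pi_\theta$, write $\lambda(\theta)=\lambda_\rho^{\pi_\theta}$ and $f(\theta)=F(\lambda(\theta))$. If $J(\theta)$ is the Jacobian of $\lambda(\theta)$, the chain rule reads

$$
\nabla f(\theta)=J(\theta)^\top\nabla F(\lambda(\theta)). \tag{2}
$$

## 3 Global Optimality in the Tabular Setting

We first take the policy itself as the parameter.

**Assumption 1 (Concavity).** $F$ is concave.

**Theorem 1 (Gradient domination).** *Suppose that Assumption 1 holds. Fix $\pi\in\Pi$, set $r=\nabla F(\lambda_\rho^\pi)$, and let $\pi'$ be any policy maximizing $\langle r,\lambda_\rho^{\pi'}\rangle$. For $\mu\in\Delta(\mathcal S)$ of full support, let $G_\mu=\nabla_\pi\langle r,\lambda_\mu^\pi\rangle$, with $r$ held fixed. Then*

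$$
F^\star-F(\lambda_\rho^\pi)\le\frac1{1-\gamma}\left\|\frac{d_\rho^{\pi'}}{\mu}\right\|_\infty\max_{\bar\pi\in\Pi}\,\langle\bar\pi-\pi,G_\mu\rangle .
$$

*For $\mu=\rho$, the vector $G_\mu$ is the policy gradient $\nabla_\pi F(\lambda_\rho^\pi)$.*

**Remark 1.** The original statement leaves the initial distribution in the gradient implicit. It has to be $\mu$, as in the lemma of Agarwal et al. (2021) used there. Indeed, take states and actions $\{0,1\}$ and start at state $0$. Let action $a$ lead from state $0$ to state $a$, let state $1$ be absorbing, and let $F(\lambda)=\lambda(1,1)$. With $p=\pi(1|0)$ and $q=\pi(1|1)$, the objective is $\gamma pq/(1-\gamma+\gamma p)$. At $p=q=0$ its gradient vanishes, but the gap is $\gamma$. So $G_\rho$ cannot be combined with an arbitrary $\mu$.

The proof rests on the following identity. A dot denotes the derivative at $t=0$ along a differentiable curve of policies $(\pi_t)_{0\le t\le t_0}$ with $\pi_0=\pi$.

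**Lemma 1 (Chords are derivatives).** *For any $\pi,\pi'\in\Pi$,*

$$
d_\mu^\pi\,\dot\pi=d_\rho^{\pi'}(\pi'-\pi)\quad\Longrightarrow\quad\dot\lambda_\mu=\lambda_\rho^{\pi'}-\lambda_\rho^\pi .
$$

*Proof.* Apply the product rule to $\lambda=d\pi$, once for derivatives and once for differences:

$$
\dot\lambda_\mu=\dot d_\mu\,\pi+d_\mu^\pi\,\dot\pi,\qquad
\lambda_\rho^{\pi'}-\lambda_\rho^\pi=(d_\rho^{\pi'}-d_\rho^\pi)\,\pi+d_\rho^{\pi'}(\pi'-\pi).
$$

The last terms agree, so the two vectors differ by some $u\pi$. Both lie in $\ker M$ by the first part of (1), so $u=0$ by the second. ∎

*Proof of Theorem 1.* Let $C=\|d_\rho^{\pi'}/\mu\|_\infty/(1-\gamma)$. Since $d_\mu^\pi\ge(1-\gamma)\mu$, the function $w=d_\rho^{\pi'}/(Cd_\mu^\pi)$ takes values in $[0,1]$. Thus $\bar\pi=\pi+w(\pi'-\pi)$ is a policy. Lemma 1 applies to $\pi_t=\pi+tC(\bar\pi-\pi)$, $0\le t\le1/C$. By concavity and the choice of $\pi'$,

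$$
F^\star-F(\lambda_\rho^\pi)\le\langle r,\lambda^\star-\lambda_\rho^\pi\rangle\le\langle r,\lambda_\rho^{\pi'}-\lambda_\rho^\pi\rangle=\langle r,\dot\lambda_\mu\rangle=C\,\langle G_\mu,\bar\pi-\pi\rangle. \tag{3}
$$

This proves the theorem. ∎

The proof also works with $\pi^\star$ in place of $\pi'$, and with the smaller constant $C=\|d_\rho^{\pi'}/d_\mu^\pi\|_\infty$. A different curve gives the softmax case.

**Corollary 1 (Softmax policies).** *Suppose that Assumption 1 holds, $\rho$ has full support, and $\pi_\theta(a|s)\propto e^{\theta_{s,a}}$. Let $\pi'$ be either $\pi^\star$ or the policy of Theorem 1 for $\pi=\pi_\theta$. Then $v=\lambda_\rho^{\pi'}/\lambda(\theta)$ satisfies*

$$
J(\theta)v=\lambda_\rho^{\pi'}-\lambda(\theta)\qquad\text{and}\qquad F^\star-f(\theta)\le\|v\|\,\|\nabla f(\theta)\|.
$$

*Proof.* Along $\pi_{\theta+tv}$ we have

$$
\dot\pi(a|s)=\pi(a|s)\Big(v(s,a)-\sum_b\pi(b|s)v(s,b)\Big)=\frac{d_\rho^{\pi'}(s)}{d_\rho^\pi(s)}\big(\pi'(a|s)-\pi(a|s)\big).
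$$

Lemma 1 with $\mu=\rho$ gives the identity. As in (3), the gap is then at most $\langle r,J(\theta)v\rangle=\langle\nabla f(\theta),v\rangle$. ∎

For linear $F$ and deterministic $\pi'$, this implies Lemma 8 of Mei et al. (2020) with $\mu=\rho$.

## 4 Global Optimality Beyond the Tabular Setting

### 4.1 Policy Gradient with Occupancy Measure Approximation

We now consider the algorithm of the original paper, with $\theta\in\mathbb R^d$. For a trajectory $\tau$ of length $H$, set

$$
g(\tau,\theta,r)=\sum_{h<H}c_h\,r(s_h,a_h)Z_h,\qquad c_h=(1-\gamma)\gamma^h,\qquad Z_h=\sum_{k\le h}\nabla\log\pi_\theta(a_k|s_k).
$$

At iteration $t$, the algorithm forms an estimate $\hat\lambda_t\in\Delta(\mathcal S\times\mathcal A)$ of $\lambda(\theta_t)$, for instance by maximum likelihood. It then draws $N$ fresh independent trajectories from $\pi_{\theta_t}$ and updates

$$
\theta_{t+1}=\theta_t+\alpha\bar g_t,\qquad\bar g_t=\frac1N\sum_{i=1}^N g\big(\tau_t^{(i)},\theta_t,\nabla F(\hat\lambda_t)\big). \tag{4}
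$$

The factor $1-\gamma$ in $c_h$ matches the normalization of $\lambda$. The original estimator omits it, which only rescales the step size (see the end of Appendix A.3).

### 4.2 Global Convergence Guarantees

**Assumption 2 (Policy parametrization).** Each $\pi_\theta(a|s)$ is positive and twice continuously differentiable in $\theta$, with $\|\nabla\log\pi_\theta(a|s)\|\le B$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le B'$.

The original theorem concerns softmax policies whose logits have gradients bounded by $l_\psi$ and Hessians bounded by $L_\psi$. These satisfy Assumption 2 with $B=2l_\psi$ and $B'=2L_\psi+l_\psi^2$.

**Assumption 3 (Utility smoothness).** For all $x,y\in\Delta(\mathcal S\times\mathcal A)$, we have $\|\nabla F(x)\|_\infty\le l_\lambda$ and $\|\nabla F(x)-\nabla F(y)\|_\infty\le L_\lambda\|x-y\|$.

This follows from the original smoothness assumption, which has Euclidean norms on the left.

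**Assumption 4 (Bounded directions).** Almost surely, for each $t<T$, the equation $J(\theta_t)v=\lambda^\star-\lambda(\theta_t)$ has a solution $v_t$ with $\|v_t\|\le\kappa$.

Proposition 1 below derives this from the original overparametrization assumption. Define

$$
K=\frac B{1-\gamma},\qquad L=(L_\lambda+2l_\lambda)K^2+\frac{l_\lambda B'}{1-\gamma},\qquad\delta_t=\mathbb E[F^\star-f(\theta_t)].
$$

**Theorem 2 (Last-iterate global optimality).** *Suppose that Assumptions 1–4 hold and that $\mathbb E\|\hat\lambda_t-\lambda(\theta_t)\|^2\le\epsilon_{\rm MLE}$ for all $t<T$. For $0<\alpha\le1/L$ and every $\eta\in(0,1]$, the iterates (4) satisfy*

$$
\delta_T\le(1-\eta)^T\delta_0+\frac{\kappa^2}2\cdot\frac\eta\alpha+\frac{\sigma^2}2\cdot\frac\alpha\eta,
$$

*where*

$$
\sigma^2=K^2\Big(\frac{l_\lambda^2}N+2L_\lambda^2\,\epsilon_{\rm MLE}+2l_\lambda^2(H+1)^2\gamma^{2H}\Big).
$$

The proof, in Appendix A.1, does not use the optimality of $\lambda^\star$. One may therefore take $\pi^\star$ to be optimal within the parametrized class.

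The last term of $\sigma^2$ is the truncation bias, which the original proof treats as zero. It is absorbed once $(H+1)^2\gamma^{2H}\le1/N$, and a horizon logarithmic in $N$ suffices for this. The bound then takes the original form

$$
\delta_T\le(1-\eta)^T\delta_0+C_3\frac\eta\alpha+C_4\frac\alpha\eta\Big(\frac1N+\epsilon_{\rm MLE}\Big), \tag{5}
$$

with $C_3=\kappa^2/2$ and $C_4=K^2\max\{3l_\lambda^2/2,\,L_\lambda^2\}$.

**Relation to overparametrization.** Call $\theta$ *$l$-liftable* if, for all small $\eta>0$, there is a parameter $\theta_\eta$ with

$$
\lambda(\theta_\eta)=(1-\eta)\lambda(\theta)+\eta\lambda^\star,\qquad\|\theta_\eta-\theta\|\le l\,\|\lambda(\theta_\eta)-\lambda(\theta)\|.
$$

Assumption 5 of the original paper provides an $l$-Lipschitz local inverse of $\lambda(\cdot)$ whose domain contains these mixtures. It thus makes every $\theta\in\mathbb R^d$ $l$-liftable.

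**Proposition 1.** *Suppose that Assumption 2 holds.*

*(a) If $\theta$ is $l$-liftable, then $J(\theta)v=\lambda^\star-\lambda(\theta)$ has a solution with $\|v\|\le\sqrt2\,l$.*

*(b) If every $\theta\in\mathbb R^d$ is $l$-liftable, then $\lambda(\theta)=\lambda^\star$ for every $\theta$.*

By (a), Theorem 2 applies under the original hypotheses, with $C_3=l^2$. By (b), those hypotheses, imposed on all of $\mathbb R^d$, force the gap to be zero. So under them (5) also holds for short horizons, and the printed theorem is recovered in full.

Part (b) is the reason we impose Assumption 4 only at the iterates. Theorem 2 does not use (b), and it applies to nontrivial problems. For example, the steps in (4) are bounded, so by Corollary 1 tabular softmax policies with $\rho>0$ admit a finite $\kappa$ for each $T$. We do not claim that this $\kappa$ stays bounded as $T$ grows.

### 4.3 Novelty and Comparison to Prior Work

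**Comparison to proofs through value functions.** The original proof of Theorem 1 and that of Barakat et al. (2026, Proposition 1) invoke the lemma of Agarwal et al. (2021). Ying et al. (2022, Lemma F.1) follow the same method. Written out, it introduces value and advantage functions and then takes three steps:

1. It proves the performance difference lemma.
2. It proves the policy gradient theorem.
3. It uses the nonnegativity of the maximal advantage to change the state distribution.

Lemma 1 replaces the first two steps by one use of (1). The third becomes the fact that a statewise mixture of policies is a policy. Paired with a reward vector, Lemma 1 is equivalent to what the first two steps jointly provide, so its content is known. Our contribution is its direct proof and its use as a vector identity. The two inequalities in (3) are taken from the original paper.

**Comparison to proofs through hidden convexity.** Fatkhullin et al. (2023, Proposition 2) showed that hidden convexity implies gradient domination. Their proof assumes a Lipschitz inverse, deduces that the Jacobian is nonsingular, and applies Hadamard's global inverse function theorem. The resulting constant involves the Lipschitz modulus, which must be estimated separately, and it does not give the mismatch coefficient of Theorem 1. Lemma 1 needs no inverse of the occupancy map, and Proposition 1(a) needs only a limit point of bounded difference quotients.

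The original proof of (5), following Zhang et al. (2021), carries $\theta_\eta$ through two applications of smoothness and three Young-type inequalities. Ours uses one of each. Obtaining a rate from gradient domination and the ascent inequality is standard (see, e.g., Yuan et al., 2022), as are the estimates of Appendix A.3. The saving for Theorem 2 is therefore smaller than for Theorem 1.

**Comparison to Naskar et al. (2026).** Their Theorem 3.5 uses Ekeland's variational principle to show that uniform gradient domination on $\mathbb R^d$ forces a bounded objective to be constant. They apply it to Fisher non-degeneracy. Proposition 1(b) applies their idea to overparametrization.

## 5 Conclusion

Both global optimality theorems follow from writing a chord between occupancy measures as a directional derivative. The mismatch coefficient, the softmax constant and the overparametrization constant each measure the size of the required direction. Controlling this size along a stochastic trajectory, uniformly in time, is a natural next question.

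## References

Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 22(98):1–76.

Barakat, A., Chakraborty, S., Yu, P., Tokekar, P., and Bedi, A. S. (2025). On the global optimality of policy gradient methods in general utility reinforcement learning. *NeurIPS*.

Barakat, A., Panageas, I., and Varvitsiotis, A. (2026). Convex Markov games and beyond: New proof of existence, characterization and learning algorithms for Nash equilibria. *AISTATS*. arXiv:2602.12181.

Bhandari, J. and Russo, D. (2024). Global optimality guarantees for policy gradient methods. *Operations Research*, 72(5):1906–1927.

Fatkhullin, I., He, N., and Hu, Y. (2023). Stochastic optimization under hidden convexity. arXiv:2401.00108.

Hazan, E., Kakade, S., Singh, K., and Van Soest, A. (2019). Provably efficient maximum entropy exploration. *ICML*.

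Huang, A. and Jiang, N. (2024). Occupancy-based policy gradient: Estimation, convergence, and optimality. *NeurIPS*.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Kumar, N., Wang, K., Levy, K., and Mannor, S. (2022). Policy gradient for reinforcement learning with general utilities. arXiv:2210.00991.

Mei, J., Xiao, C., Szepesvári, C., and Schuurmans, D. (2020). On the global convergence rates of softmax policy gradient methods. *ICML*.

Naskar, A., et al. (2026). Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Wolf, F., Fatkhullin, I., and He, N. (2026). Global optimality for constrained exploration via penalty regularization. arXiv:2604.28144.

Ying, D., Guo, M. A., Lee, H., Ding, Y., Lavaei, J., and Shen, Z.-J. M. (2022). Policy-based primal-dual methods for concave CMDP with variance reduction. arXiv:2205.10715.

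Yuan, R., Gower, R. M., and Lazaric, A. (2022). A general sample complexity analysis of vanilla policy gradient. *AISTATS*.

Zhang, J., Koppel, A., Bedi, A. S., Szepesvári, C., and Wang, M. (2020). Variational policy gradient method for reinforcement learning with general utilities. *NeurIPS*.

Zhang, J., Ni, C., Yu, Z., Szepesvári, C., and Wang, M. (2021). On the convergence and sample efficiency of variance-reduced policy gradient method. *NeurIPS*.

## Appendix A: Proofs for Section 4

### A.1 Proof of Theorem 2

Write $\nabla_t=\nabla f(\theta_t)$. Concavity, Assumption 4 and (2) give $F^\star-f(\theta_t)\le\langle\nabla_t,v_t\rangle$. By Young's inequality,

$$
\eta\big(F^\star-f(\theta_t)\big)\le\frac\alpha2\|\nabla_t\|^2+\frac{\eta^2\kappa^2}{2\alpha}.
$$

Since $f$ is $L$-smooth (Lemma 2 below) and $\alpha L\le1$,

$$
f(\theta_t)-f(\theta_{t+1})\le-\alpha\langle\nabla_t,\bar g_t\rangle+\frac\alpha2\|\bar g_t\|^2=-\frac\alpha2\|\nabla_t\|^2+\frac\alpha2\|\bar g_t-\nabla_t\|^2 .
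$$

Add the two inequalities, take expectations and use the error bound of Lemma 2:

$$
\delta_{t+1}\le(1-\eta)\delta_t+\frac{\eta^2\kappa^2}{2\alpha}+\frac{\alpha\sigma^2}2 .
$$

Iterating and using $\sum_{j\ge0}(1-\eta)^j=1/\eta$ finishes the proof. ∎

### A.2 Proof of Proposition 1

(a) The vectors $v_\eta=(\theta_\eta-\theta)/\eta$ satisfy $\|v_\eta\|\le l\|\lambda^\star-\lambda(\theta)\|\le\sqrt2\,l$. As $\eta\downarrow0$,

$$
\lambda^\star-\lambda(\theta)=\frac{\lambda(\theta+\eta v_\eta)-\lambda(\theta)}\eta=J(\theta)v_\eta+o(1).
$$

Any limit point of $(v_\eta)$ is the required solution.

(b) Let $\phi(x)=\|\lambda(x)-\lambda^\star\|^2$. The vector $v$ given by (a) at $x$ satisfies $\langle\nabla\phi(x),v\rangle=-2\phi(x)$, so $\phi\le l\|\nabla\phi\|$ everywhere.

Fix $\theta$ and $\varepsilon>0$. Since $\phi$ is bounded and continuous, $\phi(x)-\varepsilon\|x-\theta\|$ attains its maximum at some $x$. Then $\phi(y)-\phi(x)\le\varepsilon\|y-x\|$ for all $y$, so $\|\nabla\phi(x)\|\le\varepsilon$. Hence $\phi(\theta)\le\phi(x)\le l\varepsilon$. Let $\varepsilon\downarrow0$. ∎

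### A.3 Technical Lemma

Estimates of the following kind appear in Zhang et al. (2021) and in the original paper. We prove the version we use.

**Lemma 2.** *Under Assumptions 2 and 3, $\nabla f$ is $L$-Lipschitz. If also $\mathbb E\|\hat\lambda_t-\lambda(\theta_t)\|^2\le\epsilon_{\rm MLE}$, then $\mathbb E\|\bar g_t-\nabla f(\theta_t)\|^2\le\sigma^2$.*

*Proof.* The probability $p$ of a path $(s_0,a_0,\dots,s_h,a_h)$ is $\prod_{k\le h}\pi_\theta(a_k|s_k)$ times a factor independent of $\theta$. Hence

$$
\nabla p=pZ_h,\qquad\nabla^2p=p\,(Z_hZ_h^\top+\nabla Z_h),
$$

where $\|Z_h\|\le B(h+1)$ and $\|\nabla Z_h\|\le B'(h+1)$. Moreover,

$$
\sum_{h\ge0}c_h(h+1)=\frac1{1-\gamma},\qquad\sum_{h\ge0}c_h(h+1)^2\le\frac2{(1-\gamma)^2}.
$$

For fixed $r$, we may therefore differentiate $\langle r,\lambda(\theta)\rangle=\sum_hc_h\,\mathbb E[r(s_h,a_h)]$ twice term by term. This gives

$$
J(\theta)^\top r=\sum_{h\ge0}c_h\,\mathbb E[r(s_h,a_h)Z_h] \tag{6}
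$$

and, with $K'=2K^2+B'/(1-\gamma)$,

$$
\|J(\theta)^\top r\|\le K\|r\|_\infty,\qquad\|\nabla_\theta^2\langle r,\lambda(\theta)\rangle\|\le K'\|r\|_\infty .
$$

In particular, $\lambda(\cdot)$ is $K$-Lipschitz. Taking $r=\nabla F(\lambda(\theta))$ and $r'=\nabla F(\lambda(\theta'))$,

$$
\|\nabla f(\theta)-\nabla f(\theta')\|\le\|J(\theta)^\top(r-r')\|+\|(J(\theta)-J(\theta'))^\top r'\|\le(K^2L_\lambda+K'l_\lambda)\|\theta-\theta'\|.
$$

The constant on the right is $L$.

Now condition on $(\theta_t,\hat\lambda_t)$. The vector $\bar g_t$ averages $N$ independent vectors of norm at most $Kl_\lambda$, so its variance is at most $K^2l_\lambda^2/N$. Its mean is the series (6) with $r=\nabla F(\hat\lambda_t)$, truncated to $h<H$. Its bias therefore has norm at most

$$
KL_\lambda\|\hat\lambda_t-\lambda(\theta_t)\|+Bl_\lambda\sum_{h\ge H}c_h(h+1)\le KL_\lambda\|\hat\lambda_t-\lambda(\theta_t)\|+Kl_\lambda(H+1)\gamma^H .
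$$

Add the variance to the squared bias, use $(x+y)^2\le2x^2+2y^2$, and take expectations. ∎

**Step sizes.** A step size $\alpha_0$ in the original algorithm corresponds to $\alpha=\alpha_0/(1-\gamma)$ in (4). The original theorem requires $\alpha_0\le1/(2L_\theta)$, where, reading its $L_{\lambda,\infty}$ as $L_\lambda$,

$$
L_\theta=\frac{4L_\lambda l_\psi^2}{(1-\gamma)^4}+\frac{8l_\psi^2l_\lambda}{(1-\gamma)^3}+\frac{2l_\lambda(L_\psi+l_\psi^2)}{(1-\gamma)^2}.
$$

With $B=2l_\psi$ and $B'=2L_\psi+l_\psi^2$, a termwise comparison gives $L\le(1-\gamma)L_\theta$. Theorem 2 thus covers every step size allowed there, and passing from $\alpha$ to $\alpha_0$ only rescales $C_3$ and $C_4$.
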